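# Equality Constraints without Convexity: Sharp Shapley–Folkman Theorems for Connected Sets and an Approximate Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halkin's treatment of equality constraints requires a convex approximation to the set defined by the operator constraint. For a discrete system, this set is, to first order, a sum of nonconvex sets. We prove three sharp estimates for a sum of $N\ge d$ compact connected subsets of $R^d$, $d\ge2$. Its volume is at least the multilinear part of the volume polynomial of the convex hulls. The volume missing from its convex hull is at most the total volume missing for its subsums of $d-1$ terms. A convex set which avoids it is separated from it up to the widths of $d-1$ terms. It follows that the Bobkov–Madiman–Wang monotonicity conjecture holds for compact connected sets in dimensions two and three. We also obtain an approximate maximum principle, with the best possible order of error, for smooth discrete systems with compact connected control sets and exact terminal equality constraints.

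## 1. Introduction

Halkin (Ref. 1) brought equality constraints into the formalism of Dubovitskii and Milyutin (Ref. 2) by means of Brouwer's theorem. His argument needs a convex set whose simplices can be mapped continuously, with small error, into the set defined by the operator constraint. In continuous time, rapid switching of the control provides such maps. In discrete time it does not, and the maximum principle is obtained by assuming convexity (Ref. 3).

The usual substitute for convexity is the Shapley–Folkman theorem (Ref. 4), by which a sum of many small sets is nearly dense in its convex hull. This is enough for inequality constraints (Ref. 5), but it does not show that any given point is attained. Accordingly, the approximate maximum principle of Mordukhovich (Ref. 6) replaces equality constraints by tolerances which are large compared with the time step.

In this paper, we show that exact attainment follows from connectedness of the summands. We bound sharply both the volume and the location of the points of the convex hull which are not attained. The volume bounds, Theorem 2.1, are the main result. In their proof, the place of Brouwer's theorem is taken by Bernstein's count of the roots of a polynomial system. The bound on location, Theorem 2.2, is a quantitative separation theorem, and the maximum principle of Section 6 is derived from it.

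## 2. Problem Statement and Theorems

The terminal states of a system $x_k=B_kx_{k-1}+b_k(u_k)$, $u_k\in U_k$, with $x_0$ given, form a sum
$$S=A_1+\dots+A_N\subset R^d,$$
where $A_k$ is an affine image of $b_k(U_k)$. We ask how much is lost when $S$ is replaced by its convex hull and the terminal state must be reached exactly. Throughout, $d\ge2$, norms are Euclidean, $e_1,\dots,e_d$ is the standard basis, and $I,J$ denote subsets of $\{1,\dots,N\}$.

**Definition 2.1.** A *continuum* is a nonempty, compact, connected metric space. For continua $A_1,\dots,A_N\subset R^d$, we put
$$\Omega_i=\operatorname{co}A_i,\qquad S_J=\sum_{i\in J}A_i,\qquad \Omega_J=\sum_{i\in J}\Omega_i=\operatorname{co}S_J.$$
An empty sum is $\{0\}$. The subscript is omitted when $J=\{1,\dots,N\}$.

**Definition 2.2.** The *deficit* of a compact set $A\subset R^d$ is $\Delta(A)=\operatorname{vol}(\operatorname{co}A)-\operatorname{vol}A$.

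**Definition 2.3** (Ref. 7). For $t_i\ge0$, the volume of $\sum t_i\Omega_i$ is a homogeneous polynomial of degree $d$ with nonnegative coefficients. If $|I|=d$, we write $M_I$ for the coefficient of $\prod_{i\in I}t_i$. It is $d!$ times the mixed volume of the sets $\Omega_i$, $i\in I$, and it depends continuously on them.

**Theorem 2.1.** Let $A_1,\dots,A_N$ be continua in $R^d$, with $N\ge d$. Then
$$\operatorname{vol}S\ \ge\ \sum_{|I|=d}M_I.\tag{1}$$
Moreover, there are numbers $\nu_I\ge0$, indexed by the sets $I$ with $d-1$ elements, such that
$$\sum_I\nu_I=\Delta(S),\qquad \sum_{I\subset J}\nu_I\le\Delta(S_J)\quad\text{for every }J.\tag{2}$$
In particular,
$$\Delta(S)\le\sum_{|I|=d-1}\Delta(S_I),\qquad (N-d+1)\,\Delta(S)\le\sum_{|J|=N-1}\Delta(S_J).\tag{3}$$

**Theorem 2.2.** Let $U_1,\dots,U_N$ be continua. Let $a_i:U_i\to R^d$ and $r:\prod U_i\to R^d$ be continuous, with $|r|\le\sigma$. Let $Q\subset R^d$ be a nonempty convex set such that
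$$\sum_i a_i(u_i)+r(u)\notin Q\quad\text{for all }u\in\prod U_i.$$
Then there is a unit vector $p$ such that
$$\sum_i\max_{U_i}\,p\cdot a_i\ \le\ \inf_{q\in Q}p\cdot q+w(p)+\sigma,\tag{4}$$
where $w(p)$ is the sum of the $d-1$ largest of the numbers $\max p\cdot a_i-\min p\cdot a_i$ (of all of them, if $N<d$).

When $r=0$ and $Q$ is a point, Theorem 2.2 shows that $S$ contains every point of $\Omega$ whose distance from the boundary exceeds $(d-1)\max_i\operatorname{diam}A_i$.

**Corollary 2.1.** Let $A\subset R^d$ be a continuum, and let $A(N)=(A+\dots+A)/N$, with $N$ terms. If $N\ge d$, then
$$\operatorname{vol}A(N)\ \ge\ \Big(1-\frac1N\Big)\cdots\Big(1-\frac{d-1}N\Big)\operatorname{vol}(\operatorname{co}A).\tag{5}$$
Furthermore, $\operatorname{vol}A(N+1)\ge\operatorname{vol}A(N)$ for all $N\ge1$ if $d\le3$, and for all $N\ge(d-1)(d-2)$ if $d\ge4$.

**Corollary 2.2.** Let $A_1,\dots,A_N$ be continua in $R^2$. If $\beta_J\ge0$ and $\sum_{J\ni i}\beta_J=1$ for every $i$, then
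$$(\operatorname{vol}S)^{1/2}\ \ge\ \sum_J\beta_J(\operatorname{vol}S_J)^{1/2}.$$

The estimates (1), (3), (4), and (5) are sharp. Let every $A_i$ be the union of the segments $[0,e_1],\dots,[0,e_d]$. Then
$$S=\Big\{x\ge0:\ \sum_j\lceil x_j\rceil\le N\Big\}$$
has volume $\binom Nd$, and every $M_I$ is $1$. Thus (1) and (5) are equalities.

In the same example, take $N=d^2+d-1$ and $x_1=\dots=x_d=d+\epsilon$, with $\epsilon>0$ small. Then $x\notin S$. Put $p_0=0$ and $x_0=N-\sum_{j\ge1}x_j=d-1-d\epsilon$. For every $p$,
$$\max_{s\in S}p\cdot s-p\cdot x=\sum_{j=0}^d x_j\big(\max_{0\le k\le d}p_k-p_j\big)\ \ge\ \frac{d-1-d\epsilon}{d-1}\,w(p).$$
Hence $w(p)$ cannot be multiplied in (4) by a constant smaller than $1$.

For (3), let $A_1=[0,e_1]\cup[0,e_2]$, let $A_i=[0,e_{i+1}]$ for $2\le i\le d-1$, and let the other sets be points. Then $\Delta(S_J)$ is $1/2$ if $J\supset\{1,\dots,d-1\}$ and is $0$ otherwise, so both relations are equalities. Finally, the sets $A_i=\{0,e_i\}$, with $N=d$, show that (1) and (3) fail without connectedness.

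We now compare these statements with earlier work. Banakh, Jabłońska, and Jabłoński (Ref. 8) showed that a sum of $d$ continua in general position has interior points. Relation (1) is a sharp quantitative statement about such sums. Kane (Ref. 9) proved, in the language of designs, the case of Theorem 2.2 in which the summands are equal and arcwise connected, $r=0$, and $Q$ is a point. The use of a path through finitely many points in Lemma 3.1 follows his idea.

Bobkov, Madiman, and Wang (Ref. 10) conjectured that, for arbitrary compact sets, $\operatorname{vol}A(N)$ is nondecreasing and the inequality of Corollary 2.2 holds with exponent $1/d$. Monotonicity is true for $d=1$ and false for $d\ge12$ (Ref. 11). Fradelizi, Lángi, and Zvavitch (Ref. 12) proved it for star-shaped sets, in the range of $d$ and $N$ given in Corollary 2.1, and obtained partial results for connected sets. Corollary 2.1 covers all continua in that range. We make no claim about the conjecture for disconnected sets.

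## 3. Properties of Connected Sets

Connectedness enters only through the two lemmas of this section. The first is used for Theorem 2.2 and the second for Theorem 2.1. We write $t_+=\max\{t,0\}$.

**Lemma 3.1.** For $i=1,\dots,N$, let $U_i$ be a continuum in a Banach space, let $U_i^\rho$ be its open $\rho$-neighborhood, and let $a_i:U_i\to R^d$ be continuous. For all $\rho,\epsilon>0$, there are continuous maps $u_i$ from the closed unit ball of $R^d$ into $U_i^\rho$ with the following property. If $|p|=1$, then all but at most $d-1$ indices $i$ satisfy
$$u_i(p)\in U_i,\qquad p\cdot a_i(u_i(p))\ge\max_{U_i}p\cdot a_i-\epsilon.$$

**Proof.** Choose a finite set $K_i\subset U_i$ such that every point of $a_i(U_i)$ is within $\epsilon/4$ of $a_i(K_i)$. For $k\in K_i$, choose a vector $b_{ik}$ within $\epsilon/4$ of $a_i(k)$. We can do this so that any $d$ differences $b_{ik}-b_{ik'}$, $k\ne k'$, belonging to $d$ distinct indices $i$ are linearly independent. There is then an $\eta\in(0,\epsilon/4)$ such that no unit vector $p$ satisfies $|p\cdot(b_{ik}-b_{ik'})|<\eta$ for $d$ such differences.

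For $|p|=1$, let $\theta_{ik}(p)$, $k\in K_i$, be the weights with sum $1$ which are proportional to
$$\big(\eta+p\cdot b_{ik}-\max_{k'}p\cdot b_{ik'}\big)_+.$$
They are continuous in $p$. If $\theta_{ik}(p)>0$, then $p\cdot a_i(k)\ge\max p\cdot a_i-\epsilon$. By the choice of $\eta$, at most $d-1$ indices $i$ have more than one positive weight.

The set $U_i^\rho$ is open and connected. Hence there is a path $\pi_i:[0,1]\to U_i^\rho$ which passes through each $k\in K_i$ at some time $t_{ik}$. For $|p|=1$ and $0\le s\le1$, put
$$u_i(sp)=\pi_i\Big(s\sum_k\theta_{ik}(p)\,t_{ik}\Big).$$
This map is continuous on the ball, and $u_i(p)=k$ when $\theta_{ik}(p)=1$. ∎

A *lattice cube* is a set $\gamma+[0,1]^d$ with $\gamma\in Z^d$. A *polynomial* will mean a finite sum $\sum c_\gamma y^\gamma$ with complex coefficients and exponents in $Z^d$, regarded as a function on $T=(\mathbb C\setminus\{0\})^d$.

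**Lemma 3.2.** Let $A$ be a connected finite union of lattice cubes. Let $P$ be a polynomial with exponents in $A$, and let $P(z)=0$, where $z\in T$. Then
$$P(y)=\sum_{j=1}^d(y_j-z_j)\,g_j(y),$$
where every exponent $\gamma$ of the polynomial $g_j$ satisfies $\gamma+[0,e_j]\subset A$.

**Proof.** Write $P=\sum c_ay^a$, and fix $b\in A\cap Z^d$. Since $P(z)=0$,
$$P(y)=\sum_a c_az^a\big[(y/z)^a-(y/z)^b\big],$$
where $y/z$ is taken coordinatewise. Two lattice cubes which meet have a common vertex, so $b$ is joined to $a$ by a chain of unit lattice edges lying in $A$. The bracket telescopes along this chain. An edge $\gamma+[0,e_j]$ contributes $\pm(y/z)^\gamma(y_j-z_j)/z_j$. ∎

## 4. Some Consequences of Bernstein's Theorem

In this section, $N\ge d$ and every $A_i$ is a connected finite union of lattice cubes. Put $E_i=A_i\cap Z^d$, so that $\Omega_i=\operatorname{co}E_i$, and put
$$P_i=\sum_{a\in E_i}c_{ia}y^a,\qquad F_J=\prod_{j\notin J}P_j,\qquad M=\sum_{|I|=d}M_I.$$
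We shall use two known results.

**Bernstein's Theorem** (Ref. 13). If $|I|=d$, then, for almost all complex coefficients $c_{ia}$, the equations $P_i=0$, $i\in I$, have exactly $M_I$ solutions in $T$.

**Mixed Subdivision Theorem** (Ref. 14). For functions $\ell_i:E_i\to R$ and $p\in R^d$, let $m_i(p)$ be the minimum of $\ell_i(a)-p\cdot a$ on $E_i$, and let $E_i(p)$ be the set of minimizers. Call the polytope $\sum_i\operatorname{co}E_i(p)$ a *cell* if it has dimension $d$. The $\ell_i$ can be chosen so that:

(i) the cells cover $\Omega$, and cells belonging to different $p$ have disjoint interiors;

(ii) every cell satisfies $\sum_i(|E_i(p)|-1)=d$;

(iii) for $|I|=d$, the cells with $|E_i(p)|=2$ for all $i\in I$ have total volume $M_I$.

The cells in (iii) are called *mixed*. They are parallelepipeds with vertices in $Z^d$.

Fix such functions $\ell_i$. Fix also $\xi\in[0,1]^d$ such that $\xi+Z^d$ misses the boundaries of all cells; almost every $\xi$ has this property. For a compact set $X$, let $\mathcal L(X)$ be the linear span of the monomials $y^\gamma$ with $\gamma+\xi\in X$. Then
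$$P_j\,\mathcal L(X)\subset\mathcal L(X+A_j),\qquad \int_{[0,1]^d}\dim\mathcal L(X)\,d\xi=\operatorname{vol}X.\tag{6}$$
A *node* is a point of $T$ at which at least $d$ of the $P_i$ vanish.

**Lemma 4.1.** For almost all coefficients, there are exactly $M$ nodes, and for each node $z$ there is a polynomial $\Lambda_z\in\mathcal L(S)$ which is nonzero at $z$ and zero at every other node.

**Proof.** Fix $b_i\in E_i$. For any $J$, the equations $P_i=0$, $i\in J$, state that the map
$$y\mapsto\big(y^{-b_i}P_i(y)-c_{ib_i}\big)_{i\in J}$$
takes the value $(-c_{ib_i})_{i\in J}$. This map does not depend on the $c_{ib_i}$. By the theorems of Sard and Fubini, for almost all coefficients the differentials $dP_i$, $i\in J$, are independent at every common zero of these polynomials. Thus exactly $d$ of the $P_i$ vanish at each node, and their Jacobian is nonzero there. Bernstein's theorem now gives exactly $M$ nodes.

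Let $z$ be a node, and let $I=\{i:P_i(z)=0\}$. By Lemma 3.2,
$$P_i(y)=\sum_{j=1}^d(y_j-z_j)\,g_{ij}(y),\qquad i\in I.\tag{7}$$
We form the classical Bezoutian determinant and put $\Lambda_z=F_I\det(g_{ij})$.

Since $g_{ij}(z)=\partial P_i/\partial y_j(z)$ and $F_I(z)\neq0$, we have $\Lambda_z(z)\ne0$. Let $z'$ be another node. If some $P_j$ with $j\notin I$ vanishes at $z'$, then $F_I(z')=0$. Otherwise, all $P_i$ with $i\in I$ vanish at $z'$. By (7), the matrix $(g_{ij}(z'))$ then annihilates the nonzero vector $z'-z$. In both cases, $\Lambda_z(z')=0$.

Every exponent of $\Lambda_z$ has the form
$$\gamma=\sum_{i\in I}\gamma_i+\sum_{j\notin I}a_j,$$
where $a_j\in A_j$ and $\gamma_i+[0,e_{\kappa(i)}]\subset A_i$ for some bijection $\kappa:I\to\{1,\dots,d\}$. Adding these inclusions gives $\gamma+[0,1]^d\subset S$. Hence $\Lambda_z\in\mathcal L(S)$. ∎

The next lemma adapts the degeneration argument of Canny and Emiris (Ref. 15) to products of the $P_i$.

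**Lemma 4.2.** For almost all coefficients, the subspace
$$W=\sum_{|I|=d-1}F_I\,\mathcal L(\Omega_I)$$
has codimension at most $M$ in $\mathcal L(\Omega)$.

**Proof.** By (6), $W\subset\mathcal L(\Omega)$. The number of points of $\xi+Z^d$ in a mixed cell equals the volume of the cell. Let $\Gamma$ be the set of $\gamma\in Z^d$ for which $\gamma+\xi$ lies in a cell that is not mixed. Then $|\Gamma|=\dim\mathcal L(\Omega)-M$.

Let $\gamma\in\Gamma$, and let $p_\gamma$ be the vector defining the cell of $\gamma+\xi$. By (ii), there is a set $I$ with $d-1$ elements such that $E_j(p_\gamma)$ is a single point $v_j$ for every $j\notin I$. Since $\gamma+\xi$ is interior to its cell,
$$\gamma+\xi=\sum_{i\in I}\sum_{a\in E_i(p_\gamma)}\theta_{ia}\,a+\sum_{j\notin I}v_j,\qquad \theta_{ia}>0,\quad\sum_a\theta_{ia}=1.$$
Therefore the polynomial
$$G_\gamma=y^{\gamma-\sum_{j\notin I}v_j}\,F_I$$
belongs to $W$. Consider the square matrix whose $(\gamma,\gamma')$ entry, for $\gamma,\gamma'\in\Gamma$, is the coefficient of $y^{\gamma'}$ in $G_\gamma$. Its determinant is a polynomial in the $c_{ia}$. It suffices to show that this determinant is nonzero for one choice of them.

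Take $c_{ia}=t^{\ell_i(a)}$ with $t>0$. Multiply row $\gamma$ by $t^{\alpha(\gamma)}$ and column $\gamma'$ by $t^{-\beta(\gamma')}$, where
$$\alpha(\gamma)=\sum_{i\in I}\sum_a\theta_{ia}\ell_i(a),\qquad \beta(\gamma')=p_{\gamma'}\cdot(\gamma'+\xi)+\sum_{i=1}^Nm_i(p_{\gamma'}).$$
The $(\gamma,\gamma')$ entry becomes a sum of powers $t^e$, one for each choice of points $a_j\in E_j$, $j\notin I$, with $\gamma'=\gamma+\sum(a_j-v_j)$. Put
$$s_i(a)=\ell_i(a)-p_{\gamma'}\cdot a-m_i(p_{\gamma'})\ge0.$$
Substitution gives
$$e=\sum_{i\in I}\sum_a\theta_{ia}s_i(a)+\sum_{j\notin I}s_j(a_j)\ \ge\ 0.$$

Suppose that $e=0$. Then $E_i(p_\gamma)\subset E_i(p_{\gamma'})$ for $i\in I$. Hence $p_\gamma-p_{\gamma'}$ is orthogonal to every difference of two points of $E_i(p_\gamma)$, $i\in I$. These differences span $R^d$, so $p_{\gamma'}=p_\gamma$. It follows that $a_j=v_j$ for all $j\notin I$, and $\gamma'=\gamma$. Conversely, this choice gives $e=0$. The rescaled matrix therefore tends to the identity as $t\to0$. ∎

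**Lemma 4.3.** We have $\dim\mathcal L(S)\ge M$. For almost all coefficients, $\mathcal L(\Omega)=\mathcal L(S)+W$.

**Proof.** If $|I|=d-1$, then $F_I$ vanishes at every node. So does every element of $W$. The $M$ polynomials $\Lambda_z\in\mathcal L(S)$ of Lemma 4.1 are therefore linearly independent modulo $W$. By Lemma 4.2, they span $\mathcal L(\Omega)$ modulo $W$. ∎

## 5. Proofs of the Theorems and Corollaries

**Proof of Theorem 2.1.** Suppose first that the $A_i$ are finite unions of lattice cubes. Integrating the inequality $\dim\mathcal L(S)\ge M$ over $\xi$ gives (1).

For (2), fix $\xi$ and coefficients for which Lemma 4.3 holds. Put
$$\mathcal D_J=\mathcal L(\Omega_J)/\mathcal L(S_J),\qquad \mathcal D=\mathcal L(\Omega)/\mathcal L(S).$$
By (6), multiplication by $F_J$ induces a linear map $\mathcal D_J\to\mathcal D$. Let $\mathcal R_J$ be its range. Again by (6), $\mathcal R_I\subset\mathcal R_J$ whenever $I\subset J$.

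By Lemma 4.3, the spaces $\mathcal R_I$ with $|I|=d-1$ span $\mathcal D$. Choose a basis of $\mathcal D$ from their union, and label each basis vector by one such $I$ for which it lies in $\mathcal R_I$. Let $n_I$ be the number of vectors with label $I$. The vectors whose labels are contained in $J$ are independent and lie in $\mathcal R_J$. Hence
$$\sum_In_I=\dim\mathcal D,\qquad\sum_{I\subset J}n_I\le\dim\mathcal D_J.\tag{8}$$
The list of dimensions $(\dim\mathcal D_J)_J$ is a measurable function of $\xi$ with finitely many values. By selecting one solution of (8) for each value, we make $n_I$ measurable in $\xi$. Its integral $\nu_I$ satisfies (2), by (6).

Now let the $A_i$ be arbitrary continua. Let $A_i^\delta$ be the union of the closed cubes of the lattice $\delta Z^d$ which meet $A_i$. This set is connected, so, after scaling, (1) and (2) hold for the $A_i^\delta$. For every $J$,
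$$S_J\subset\sum_{i\in J}A_i^\delta\subset S_J+[-N\delta,N\delta]^d,$$
and the same inclusions hold for the convex hulls. Since the sets are compact, all volumes in question converge as $\delta\to0$, and so do the $M_I$. The numbers $\nu_I^\delta$ are bounded and converge along a subsequence. This proves (1) and (2).

Summing the inequalities (2) over $|J|=d-1$, and then over $|J|=N-1$, gives (3). ∎

**Proof of Theorem 2.2.** Put $\psi(p)=\sum_i\max p\cdot a_i-w(p)-\sigma$, and suppose that (4) fails for every unit vector. Each unit vector $p$ then admits a $q\in Q$ with $p\cdot q<\psi(p)$. Since $\psi$ is continuous, a partition of unity gives a polytope $Q_0\subset Q$, an $\epsilon>0$, and a continuous map $q$ from the unit sphere into $Q_0$ such that
$$p\cdot q(p)<\psi(p)-N\epsilon.$$
Extend $q$ continuously to the unit ball, with values in $Q_0$.

Embed each $U_i$ isometrically in a Banach space. Extend $a_i$ and $r$ continuously by Tietze's theorem, keeping $|r|\le\sigma$. For small $\rho$, every point of $a_i(U_i^\rho)$ is within $\epsilon$ of $a_i(U_i)$. With the maps $u_i$ of Lemma 3.1, define
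$$g(p)=\sum_ia_i(u_i(p))+r(u(p))-q(p).$$
For $|p|=1$, we have
$$p\cdot g(p)\ge\psi(p)-N\epsilon-p\cdot q(p)>0.$$
By Brouwer's theorem, $g$ has a zero in the ball. Thus some $u^\rho\in\prod U_i^\rho$ satisfies $\sum a_i(u_i^\rho)+r(u^\rho)\in Q_0$. As $\rho\to0$, a subsequence of $u^\rho$ converges to a point of $\prod U_i$ with the same property. This contradicts the hypothesis. ∎

**Proof of Corollary 2.1.** For equal summands, $M_I=d!\operatorname{vol}(\operatorname{co}A)$, so (1) gives (5). If $N\ge d-1$, the second inequality in (3), applied to $N+1$ summands, reads
$$\Big(1-\frac{d-2}N\Big)\Big(1+\frac1N\Big)^{d-1}\Delta(A(N+1))\le\Delta(A(N)).$$
By Bernoulli's inequality, the factor on the left is at least $1+1/N-(d-1)(d-2)/N^2$. This is at least $1$ when $N\ge(d-1)(d-2)$. The only case left is $d=3$, $N=1$, where $A\subset A(2)$. ∎

**Proof of Corollary 2.2.** We may assume that $N\ge2$. For $d=2$, the numbers in (2) are indexed by single indices. For $t\in[0,\infty)^N$, put
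$$a(t)=\Big(\operatorname{vol}\sum t_i\Omega_i\Big)^{1/2},\qquad b(t)=\Big(\sum\nu_it_i^2\Big)^{1/2}.$$
The function $a$ is concave by the Brunn–Minkowski inequality, and $b$ is convex. We have $a\ge b$, because $\nu_i\le\operatorname{vol}\Omega_i$. On the cone $a\ge b\ge0$, the expression $(a^2-b^2)^{1/2}$ is concave, increasing in $a$, and decreasing in $b$. Hence $\chi(t)=(a(t)^2-b(t)^2)^{1/2}$ is concave and positively homogeneous.

Let $1_J$ be the indicator vector of $J$. By (2), $\chi(1_J)^2\ge\operatorname{vol}S_J$, with equality for $J=\{1,\dots,N\}$. Since $\sum\beta_J1_J=(1,\dots,1)$, the result follows. ∎

## 6. Approximate Maximum Principle

We now apply Theorem 2.2 to a nonlinear system. Let $h=1/N$, let $x_0\in R^n$ be given, and consider
$$x_k=x_{k-1}+hf_k(x_{k-1},u_k),\qquad u_k\in U_k,\quad k=1,\dots,N.$$
Let $\varphi=(\varphi_{-\mu},\dots,\varphi_m)$. We minimize $\varphi_0(x_N)$ subject to $\varphi_i(x_N)\le0$ for $i<0$ and $\varphi_i(x_N)=0$ for $i>0$.

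Let $L>0$, and let $X$ be the closed ball of radius $L$ about $x_0$. Our assumptions are the following.

(a) Each $U_k$ is a continuum.

(b) The functions $f_k$ and $D_xf_k$ are continuous and bounded by $L$ on $X\times U_k$, and $D_xf_k$ is $L$-Lipschitz in $x$.

(c) The derivative $D\varphi$ exists and is $L$-Lipschitz on $X$, and $|D\varphi(x_0)|\le L$.

By (b), all trajectories remain in $X$.

**Approximate Maximum Principle.** There is a constant $C$, depending only on $L$ and $\mu+m$, with the following property. If (a)–(c) hold and $(\hat x,\hat u)$ is optimal, then there are a unit row vector $\lambda=(\lambda_{-\mu},\dots,\lambda_m)$ and row vectors $p_k$ such that:

(i) $\lambda_i\le0$ for $i\le0$, and $\sum_{i<0}|\lambda_i\varphi_i(\hat x_N)|\le Ch$;

(ii) $p_N=\lambda D\varphi(\hat x_N)$ and $p_{k-1}=p_k+hp_kD_xf_k(\hat x_{k-1},\hat u_k)$;

(iii) the defects $\delta_k=\max_{u\in U_k}p_kf_k(\hat x_{k-1},u)-p_kf_k(\hat x_{k-1},\hat u_k)$ satisfy
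$$\sum_{k=1}^N\big(\delta_k-C\sqrt h\,\big)_+\le C.$$

Thus the mean defect is $O(\sqrt h)$. Moreover, at most $C/\epsilon$ steps have a defect above $C\sqrt h+\epsilon$, however large $N$ may be.

**Proof.** Write $\hat f_k$ and $\hat B_k$ for the values of $f_k$ and $D_xf_k$ at $(\hat x_{k-1},\hat u_k)$. Define matrices $\Phi_N=D\varphi(\hat x_N)$ and $\Phi_{k-1}=\Phi_k+h\Phi_k\hat B_k$. Their norms are bounded in terms of $L$. For $u\in U_k$, put
$$v_k(u)=\Phi_k\big(f_k(\hat x_{k-1},u)-\hat f_k\big),$$
$$c_k(u)=|f_k(\hat x_{k-1},u)-\hat f_k|+|D_xf_k(\hat x_{k-1},u)-\hat B_k|\le4L.$$
For a control sequence $u$ with trajectory $x$, put
$$c(u)=h\sum_kc_k(u_k),\qquad R(u)=\varphi(x_N)-\varphi(\hat x_N)-h\sum_kv_k(u_k).$$
By Lemma 6.1 below, $|R(u)|\le C_1c(u)^2$. Let $\tilde R(u)$ be the projection of $R(u)$ onto the closed ball of radius $C_1h$ about the origin.

We use Theorem 2.2 with $d=\mu+m+2$, $a_k=h(v_k,c_k)$, $r=(\tilde R,0)$, and
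$$Q=\big\{(q,s):\ q_i\le-\varphi_i(\hat x_N)\ (i<0),\quad q_0<0,\quad q_i=0\ (i>0),\quad s\le\sqrt h\,\big\}.$$
Suppose that $\sum a_k(u_k)+r(u)\in Q$. Then $c(u)\le\sqrt h$, so $\tilde R(u)=R(u)$. Hence $u$ is feasible and has a smaller cost than $\hat u$, which is impossible.

Theorem 2.2 therefore gives a unit vector $(\lambda,-\pi)$ satisfying (4). The infimum over $Q$ must be finite, so $\pi\ge0$ and $\lambda_i\le0$ for $i\le0$. Since $w+\sigma\le C_2h$, with $C_2$ depending only on $L$ and $d$, relation (4) becomes
$$h\sum_k\max_{U_k}(\lambda v_k-\pi c_k)+\sum_{i<0}|\lambda_i\varphi_i(\hat x_N)|+\pi\sqrt h\ \le\ C_2h.\tag{9}$$
Each maximum is nonnegative, since $v_k$ and $c_k$ vanish at $\hat u_k$. Hence $\pi\le C_2\sqrt h$. With $p_k=\lambda\Phi_k$, the $k$th maximum is at least $(\delta_k-4L\pi)_+$.

If $C_2\sqrt h\le1/2$, then $|\lambda|\ge1/2$, and (i)–(iii) follow from (9) after division by $|\lambda|$. Otherwise, $N<4C_2^2$. In that case, the multiplier with $\lambda_0=-1$ and all other entries zero satisfies (i)–(iii) for a suitable $C$. ∎

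**Lemma 6.1.** In the notation above, $|R(u)|\le C_1c(u)^2$, where $C_1$ depends only on $L$.

**Proof.** Put $y_k=x_k-\hat x_k$. From $|y_k|\le(1+hL)|y_{k-1}|+hc_k(u_k)$, we get $|y_k|\le e^Lc(u)$. Expanding $f_k(\cdot,u_k)$ at $\hat x_{k-1}$ gives
$$\Phi_ky_k=\Phi_{k-1}y_{k-1}+hv_k(u_k)+h\Phi_k\zeta_k,\qquad|\zeta_k|\le c_k(u_k)|y_{k-1}|+L|y_{k-1}|^2.$$
Sum over $k$, and use $|\varphi(x_N)-\varphi(\hat x_N)-\Phi_Ny_N|\le L|y_N|^2$. ∎

We end with three examples which show that the form of (iii) and the connectedness in (a) are needed. In each of them, the initial state is $0$.

**Example 6.1.** *The order $\sqrt h$ cannot be improved.* Let $N\ge5$ be odd. Take states $(x,y,z)$, controls $(u,v)\in[-1,1]^2$, and
$$f_k=\big(u,\ v,\ 2(1-u^2)\big),\qquad\varphi_0=z+y^2,\qquad\varphi_1=x-y^2.$$
A feasible process has $t=\sum u_k=y_N^2/h\ge0$. Since $N$ is odd,
$$\sum(1-u_k^2)\ge\sum(1-|u_k|)\ge(1-t)_+.\tag{10}$$
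The cost is therefore at least $h[2(1-t)_++t]\ge h$. It equals $h$ exactly when all $u_k=\pm1$ and $t=1$, so that $y_N=\pm\sqrt h$.

For such a process and any unit multiplier with $\lambda_0\le0$,
$$p_kf_k=\lambda_1u+2y_N(\lambda_0-\lambda_1)v+2\lambda_0(1-u^2).$$
The mean of the $u_k$ is $h$, and the mean of the $v_k$ is $y_N$. Hence
$$h\sum_k\delta_k\ \ge\ (1-\sqrt h)\big(|\lambda_1|+2\sqrt h\,|\lambda_0-\lambda_1|\big)\ \ge\ \sqrt{h/2}.$$

**Example 6.2.** *Exceptional steps cannot be excluded.* Delete $y$ and $v$ from Example 6.1. Then $t=0$. By (10), an optimal control has exactly one $u_k=0$ and all the others equal to $\pm1$. At that step, $\delta_k=|\lambda_1|+2|\lambda_0|\ge1$.

**Example 6.3.** *Connectedness cannot be omitted.* This example is of the kind given in Ref. 6. Take states $(x,z)$ and
$$U_k=\{-1,0,\sqrt2\},\qquad f_k=(u,-u^2),\qquad\varphi_0=z,\qquad\varphi_1=x.$$
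Since $\sqrt2$ is irrational, the only feasible control is $u\equiv0$. For every unit multiplier with $\lambda_0\le0$, every step has $\delta_k\ge|\lambda_0|+|\lambda_1|\ge1$.
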